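\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\bar{\mathbb E}}
\newcommand{\bP}{\mathbb P}
\newcommand{\bF}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\sF}{\mathcal F}
\newcommand{\sG}{\mathcal G}
\newcommand{\sH}{\mathcal H}
\newcommand{\sM}{\mathcal M}
\newcommand{\sP}{\mathcal P}
\newcommand{\sU}{\mathcal U}
\newcommand{\sW}{\mathcal W}
\newcommand{\tF}{\widetilde{\mathcal F}}
\newcommand{\tbF}{\widetilde{\mathbb F}}
\newcommand{\tM}{\widetilde{\mathcal M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof.} }
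\newcommand{\eop}{\hfill$\Box$\medskip}

\title{A short proof of well-posedness and the maximum principle\\ for mean-field equations driven by sub-diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $B$ be a Brownian motion on $\R^d$ and $L$ the inverse of an independent subordinator with positive drift. Zhang and Chen proved that mean-field forward and backward stochastic differential equations driven by $B_{L_t}$, with random Lipschitz coefficients and square integrable data, are well posed. For convex control domains and coefficients with bounded Lipschitz derivatives, they also proved a necessary maximum principle and, under convexity conditions, a sufficient one. We derive all four theorems from one elementary inequality and one duality identity. The estimate for the backward equation is the transpose of the estimate for the forward equation. Both maximum principles follow from one formula for the increment of the cost, and no variational equation is needed.
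\end{abstract}

\section{Introduction}\label{S:1}

In a mean-field stochastic differential equation (MF-SDE), the coefficients depend on the law of the solution. Such an equation describes a typical member of a large interacting population. With Brownian noise, the corresponding backward equations (MF-BSDEs) were studied by Buckdahn, Li and Peng \cite{BLP}, and stochastic maximum principles were obtained in \cite{ABC,AD,Li}, among other places.

If the members of the population can be trapped for random periods, a natural noise is a sub-diffusion. Let $B$ be a standard Brownian motion on $\R^d$ and $S$ an independent subordinator with $S_0=0$, drift $\kappa>0$ and arbitrary L\'evy measure. Put
\[
L_t:=\inf\{r>0:S_r>t\},\qquad M_t:=B_{L_t},\qquad R_t:=S_{L_t}-t .
\]
The sub-diffusion $M$ is a continuous martingale that rests while the overshoot $R$ is positive.

Zhang and Chen \cite{ZC} developed a mean-field theory for this noise, building on their paper \cite{ZC24}. Earlier, Di Nunno and Sjursen \cite{DS} and Di Nunno and Haferkorn \cite{DH} had treated BSDEs and mean-field control for a related class of absolutely continuous time changes. Later work deals with coupled forward-backward systems under monotonicity conditions \cite{FM,ZCfb} and, without mean-field terms, with subordinators that may have no drift \cite{ZCgen}.

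The paper \cite{ZC} names four main results: well-posedness of MF-SDEs (Theorem 3.3 there), well-posedness of MF-BSDEs (Theorem 4.5), and the necessary and sufficient maximum principles (Theorems 6.7 and 7.1). Each is proved by its own computation with It\^o's formula. We prove them again, at full strength, as Theorems \ref{T:SDE}, \ref{T:BSDE}, \ref{T:nec} and \ref{T:suf}. As in \cite{ZC}, the first two assume Lipschitz coefficients and square integrable data. The last two assume a convex control domain and the regularity in Hypothesis \ref{H:ctrl}, and the last one also assumes convexity conditions. The proof is simpler in three respects.

\begin{enumerate}
\item[(i)] \emph{The backward equation needs no estimate of its own.} The forward integration operator has small norm for the weight $e^{-\beta t}$. The backward solution operator is minus its adjoint, so it has small norm for the weight $e^{\beta t}$. This one line, \eqref{e:transpose} below, replaces both the a priori estimate \cite[Proposition 4.4]{ZC} and the contraction estimates in the proof of \cite[Theorem 4.5]{ZC}. It also solves the adjoint equation, for which \cite{ZC} uses a second existence theorem whose proof is omitted.

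\item[(ii)] \emph{The state is never differentiated with respect to the control.} The usual proof of the necessary condition, as in \cite{ABC,ZC}, solves a variational equation, proves that difference quotients of the state converge to its solution, and then eliminates that solution by duality. We omit all three steps. Lipschitz dependence of the state on the control is enough, and the forward contraction already gives it.

\item[(iii)] \emph{One identity gives both maximum principles.} For the necessary principle we show that the remainders in \eqref{e:incr} are small. For the sufficient principle they are non-negative by assumption.
\end{enumerate}

We quote two textbook facts: It\^o's representation theorem for Brownian motion and the time-change rule for stochastic integrals. Beyond these we use only basic martingale theory, namely optional stopping, the It\^o isometry and Doob's inequality. We make no appeal to It\^o's formula, the Burkholder--Davis--Gundy inequality or Gronwall's lemma, and we assume no result on sub-diffusions.

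The ingredients are not new; the contribution is the shorter route. Exponentially weighted norms go back to Bielecki \cite{Bi}. Solving a BSDE by martingale representation and iteration is due to Pardoux and Peng \cite{PP}; see \cite{EPQ} for the weighted version. L\"u and Zhang \cite{LZ} use an identity of the type \eqref{e:dual} to define and construct transposition solutions of BSDEs. Deriving optimality conditions from an increment formula is Rozonoer's method \cite{Ro} in deterministic control, and Kerimkulov, \v Si\v ska and Szpruch \cite{KSS} use a related estimate in stochastic control. Our formula \eqref{e:incr} is the usual verification computation, found for instance in \cite[Section 7]{ZC}, kept as an equality.

We fix $T\in(0,\infty)$ and $x_0\in\R^n$. Matrices are treated as Euclidean vectors, with inner product $\cdot$ and norm $|\cdot|$. Processes that agree $dt\times d\bP$-a.e.\ are identified, and solutions of equations are taken with continuous paths. The constant $C$ may change from line to line. We write $\bP_\zeta$ for the law of $\zeta$, $\mu_0$ for the unit mass at the origin, and $\sP_2(\R^k)$ for the laws on $\R^k$ with finite second moment. The definition of the Wasserstein distance $\sW_2$ gives
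\begin{equation}\label{e:W}
\sW_2(\bP_\zeta,\bP_\eta)^2\le \E|\zeta-\eta|^2 .
\end{equation}

Section \ref{S:2} contains the facts we need about $M$ and the basic inequality. Sections \ref{S:3} and \ref{S:4} treat the forward and backward equations. The control problem is set up in Section \ref{S:5}, and the two maximum principles are proved in Sections \ref{S:6} and \ref{S:7}. Section \ref{S:8} applies the increment formula to the linear quadratic example of \cite{ZC}.

\section{Preliminaries on sub-diffusions}\label{S:2}

Let $\{\sG^B_r\}$, $\{\sG^L_t\}$ and $\bF=\{\sF_t\}$ be the usual augmentations of the natural filtrations of $B$, $L$ and $M$. (The last is called $\bF'$ in \cite{ZC}.) Put $\sG_r:=\sG^B_r\vee\sG^L_T$. By independence, $\{\sG_r\}$ satisfies the usual conditions and $B$ is a $\{\sG_r\}$-Brownian motion. For $t\le T$, the variable $L_t$ is $\sG_0$-measurable and at most $T/\kappa$, so it is a bounded stopping time. Define $\tbF=\{\tF_t\}_{t\le T}$ by $\tF_t:=\sG_{L_t}$. Then $\sF_t\subset\tF_t$, and in both filtrations $M$ is a continuous square integrable martingale with $\langle M^i,M^j\rangle=\one_{\{i=j\}}L$.

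The clock $L$ has a bounded density \cite[Proposition 3.2]{ZC24}:
\begin{equation}\label{e:clock}
dL_t=a_t\,dt,\qquad\text{where } a_t:=\kappa^{-1}\one_{\{R_t=0\}} .
\end{equation}
Indeed, $\{R>0\}$ is the disjoint union of the jump intervals $[S_{s-},S_s)$. So $\{R=0\}\cap[0,S_r]$ has Lebesgue measure $S_r-\sum_{s\le r}(S_s-S_{s-})=\kappa r$. Now take $r=L_t$ and note that $R>0$ on $[t,S_{L_t})$. As the derivative of the $\bF$-adapted process $L=\langle M^1\rangle$, the process $a$ may be taken $\bF$-progressive.

The two textbook facts are the following; see \cite[Sections V.3 and V.1]{RY}.
\begin{enumerate}
\item[(A)] Every $\chi\in L^2(\sG^B_\infty)$ equals $\E\chi+\int_0^\infty Q_r\,dB_r$ for some $\{\sG^B_r\}$-progressive $Q$ with $\E\int_0^\infty|Q_r|^2dr<\infty$.
\item[(B)] If $Q$ is $\{\sG_r\}$-progressive and $\E\int_0^\infty|Q_r|^2dr<\infty$, then, because the time change $L$ is continuous with $L_0=0$, the process $Q_{L_t}$ is $\tbF$-progressive and $\int_0^{L_t}Q_r\,dB_r=\int_0^tQ_{L_s}\,dM_s$.
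\end{enumerate}
They yield the representation theorem that \cite[Theorem 2.2]{ZC} quotes from \cite{ZCerr}; compare \cite[Theorem 3.3]{DS}.

\begin{lemma}\label{L:rep}
For each $\eta\in L^2(\tF_T;\R^n)$ there is a unique $\tbF$-progressive $\R^{n\times d}$-valued process $Z$, vanishing on $\{R>0\}$, such that $\E\int_0^T|Z_t|^2dL_t<\infty$ and $\eta=\E[\eta\,|\,\tF_0]+\int_0^TZ_t\,dM_t$.
\end{lemma}

\pf We argue coordinatewise. By (A), a representation $\eta=\E[\eta\,|\,\sG_0]+\int_0^\infty Q_r\,dB_r$ with $Q$ as in (B) holds when $\eta=\zeta\chi$ with $\zeta\in L^\infty(\sG^L_T)$ and $\chi\in L^2(\sG^B_\infty)$. Such products span a dense subspace of $L^2(\sG_\infty)$, so by the It\^o isometry it holds for every $\eta\in L^2(\sG_\infty)$. If $\eta$ is $\sG_{L_T}$-measurable, conditioning on $\sG_{L_T}$ replaces the upper limit $\infty$ by $L_T$. By (B) and \eqref{e:clock}, we may then take $Z_t:=\one_{\{R_t=0\}}Q_{L_t}$. Uniqueness follows from the isometry and \eqref{e:clock}. \eop

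For $\beta\in\R$ and a process $X$, let $\|X\|_\beta^2:=\E\int_0^Te^{\beta t}|X_t|^2dt$. By a \emph{pair} we mean an $\tbF$-progressive process $w=(\alpha,\gamma)$ with values in $\R^n\times\R^{n\times d}$ for which
\[
\|w\|_\beta^2:=\E\int_0^Te^{\beta t}\big(|\alpha_t|^2dt+|\gamma_t|^2dL_t\big)<\infty .
\]
Different values of $\beta$ give equivalent (semi)norms. We write $\|\cdot\|:=\|\cdot\|_0$ and denote the associated inner products by $\langle\cdot,\cdot\rangle$. Let $\sM$ and $\tM$ be the Hilbert spaces of $\R^n$-valued processes with $\|X\|<\infty$ that are progressive for $\bF$ and $\tbF$, respectively. Let $\sM^2$ be the space of pairs $(Y,Z)$ with $Z=0$ on $\{R>0\}$. It is a Hilbert space too, since by \eqref{e:clock}
\begin{equation}\label{e:norm}
\|(Y,Z)\|_\beta^2=\|Y\|_\beta^2+\kappa^{-1}\|Z\|_\beta^2\qquad\text{on }\sM^2 .
\end{equation}

Consider a map $\Phi$ whose arguments are square integrable processes or elements of $\sM^2$, and whose values are processes or pairs. We call it \emph{mean-square Lipschitz} if there is a constant $C$ such that, for all arguments $x$ and $y$,
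\[
\E|\Phi(x)_t-\Phi(y)_t|^2\le C\,\E|x_t-y_t|^2\qquad\text{for a.e. }t .
\]
Integrating in $t$ and using \eqref{e:clock} and \eqref{e:norm}, we then get
\begin{equation}\label{e:K}
\|\Phi(x)-\Phi(y)\|_\beta\le K\|x-y\|_\beta\qquad\text{with $K$ independent of }\beta\in\R .
\end{equation}

For a pair $w=(\alpha,\gamma)$, define
\[
(Iw)_t:=\int_0^t\alpha_s\,ds+\int_0^t\gamma_s\,dM_s .
\]
This process is continuous, and it is $\bF$-adapted if $w$ is $\bF$-progressive. Here is the basic inequality.

\begin{lemma}\label{L:I}
For every pair $w=(\alpha,\gamma)$ and every $t\le T$,
\begin{equation}\label{e:sup}
\E\sup_{s\le t}|(Iw)_s|^2\le(T+4)\,\E\int_0^t\big(|\alpha_s|^2ds+|\gamma_s|^2dL_s\big).
\end{equation}
Consequently, for $\beta>0$,
\begin{equation}\label{e:I}
\|Iw\|_{-\beta}\le c_\beta\|w\|_{-\beta},\qquad\text{where }c_\beta:=\sqrt{(T+4)/\beta}.
\end{equation}
\end{lemma}

\pf By the Cauchy--Schwarz and Doob inequalities, the $L^2$ norm of the supremum is at most $\sqrt T\,(\E\int_0^t|\alpha|^2ds)^{1/2}+2(\E\int_0^t|\gamma|^2dL)^{1/2}$. This gives \eqref{e:sup}. For \eqref{e:I}, multiply \eqref{e:sup} by $e^{-\beta t}$, integrate in $t$, and use $\int_s^Te^{-\beta t}dt\le e^{-\beta s}/\beta$. \eop

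\section{Existence and uniqueness for MF-SDEs}\label{S:3}

The forward equation on $[0,T]$ is
\begin{equation}\label{e:SDE}
dX_t=b(t,X_t,\bP_{X_t})\,dt+\delta(t,X_t,\bP_{X_t})\,dL_t+\sigma(t,X_t,\bP_{X_t})\,dM_t,\qquad X_0=x_0 .
\end{equation}
The coefficients are random, with $b$ and $\delta$ taking values in $\R^n$ and $\sigma$ in $\R^{n\times d}$.

\begin{hypothesis}\label{H:SDE}\rm
The coefficients are $\bF$-progressive for each $(x,\mu)\in\R^n\times\sP_2(\R^n)$. Almost surely they are Lipschitz in $(x,\mu)$ for the distance $|x_1-x_2|+\sW_2(\mu_1,\mu_2)$, with a constant independent of $(\omega,t)$. Moreover,
\[
\E\int_0^T|b(t,0,\mu_0)|^2dt+\E\int_0^T\big(|\delta|^2+|\sigma|^2\big)(t,0,\mu_0)\,dL_t<\infty .
\]
\end{hypothesis}

\begin{prop}\label{P:fwd}
Let $G$ be a mean-square Lipschitz map from $\sM$ to the $\bF$-progressive pairs. Then $X=x_0+IG(X)$ has exactly one solution in $\sM$, and $\E\sup_{t\le T}|X_t|^2<\infty$.
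\end{prop}

\pf By \eqref{e:K} and \eqref{e:I}, the map $X\mapsto x_0+IG(X)$ is a contraction of $(\sM,\|\cdot\|_{-\beta})$ once $Kc_\beta<1$. The last assertion follows from \eqref{e:sup}. \eop

\begin{theorem}\label{T:SDE}
Under Hypothesis \ref{H:SDE}, equation \eqref{e:SDE} has a solution $X\in\sM$, unique up to indistinguishability, and $\E\sup_{t\le T}|X_t|^2<\infty$.
\end{theorem}

\pf By \eqref{e:clock}, the equation reads $X=x_0+IG(X)$ with $G(X)_t:=(b+a_t\delta,\sigma)(t,X_t,\bP_{X_t})$. We have $\|G(0)\|<\infty$ because $a_t^2\,dt=\kappa^{-1}dL_t$, and $G$ is mean-square Lipschitz by \eqref{e:W}. Apply Proposition \ref{P:fwd}, and recall that continuous processes that agree a.e.\ are indistinguishable. \eop

\section{Existence and uniqueness for MF-BSDEs}\label{S:4}

Throughout this section, $\xi\in L^2(\tF_T;\R^n)$. The backward equation on $[0,T]$ is
\begin{equation}\label{e:BSDE}
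dY_t=h_1(t,Y_t,Z_t,\bP_{(Y_t,Z_t)})\,dt+h_2(t,Y_t,Z_t,\bP_{(Y_t,Z_t)})\,dL_t+Z_t\,dM_t,\qquad Y_T=\xi .
\end{equation}

\begin{hypothesis}\label{H:BSDE}\rm
The random $\R^n$-valued drivers $h_1$ and $h_2$ are $\tbF$-progressive for each $(y,z,\mu)\in\R^n\times\R^{n\times d}\times\sP_2(\R^n\times\R^{n\times d})$. Almost surely they are Lipschitz in $(y,z,\mu)$, with $\sW_2$ as the distance in $\mu$ and with a constant independent of $(\omega,t)$. Moreover,
\[
\E\int_0^T|h_1(t,0,0,\mu_0)|^2dt+\E\int_0^T|h_2(t,0,0,\mu_0)|^2dL_t<\infty .
\]
\end{hypothesis}

We begin with a driver that does not depend on the solution.

\begin{lemma}\label{L:dual}
For each $F\in\tM$ there is exactly one $P=(Y,Z)\in\sM^2$ with
\begin{equation}\label{e:lin}
dY_t=F_t\,dt+Z_t\,dM_t,\qquad Y_T=\xi .
\end{equation}
It satisfies
\begin{equation}\label{e:dual}
\langle P,w\rangle=\E\big[\xi\cdot(Iw)_T\big]-\langle F,Iw\rangle\qquad\text{for every pair }w .
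\end{equation}
If $\xi=0$, then $\|P\|_\beta\le c_\beta\|F\|_\beta$ for every $\beta>0$.
\end{lemma}

\pf Let $\eta:=\xi-\int_0^TF_t\,dt$. Equation \eqref{e:lin} says that $\eta=Y_0+\int_0^TZ_t\,dM_t$ and $Y=Y_0+I(F,Z)$. This forces $Y_0=\E[\eta\,|\,\tF_0]$, so Lemma \ref{L:rep} and \eqref{e:sup} give existence and uniqueness in $\sM^2$.

By linearity it suffices to check \eqref{e:dual} in two cases. If $w=(\alpha,0)$, Fubini's theorem turns the right side into
\[
\E\int_0^T\alpha_s\cdot\Big(\xi-\int_s^TF_t\,dt\Big)ds=\E\int_0^T\alpha_s\cdot Y_s\,ds ,
\]
where we used $Y_s=\E[\xi-\int_s^TF_t\,dt\,|\,\tF_s]$. If $w=(0,\gamma)$, then $Iw$ is a martingale, so $\E[F_t\cdot(Iw)_t]=\E[F_t\cdot(Iw)_T]$. By the It\^o isometry, the right side is then
\[
\E\big[\eta\cdot(Iw)_T\big]=\E\int_0^TZ_t\cdot\gamma_t\,dL_t .
\]

Finally, let $\xi=0$ and take $w_t:=e^{\beta t}P_t$, so that $\|w\|_{-\beta}=\|P\|_\beta$. By \eqref{e:dual} and \eqref{e:I},
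\begin{equation}\label{e:transpose}
\|P\|_\beta^2=\langle P,w\rangle=-\langle F,Iw\rangle\le\|F\|_\beta\,\|Iw\|_{-\beta}\le c_\beta\|F\|_\beta\,\|P\|_\beta ,
\end{equation}
which is the last assertion. \eop

\begin{prop}\label{P:bwd}
Let $\Phi:\sM^2\to\tM$ be mean-square Lipschitz. Then the equation $dY_t=\Phi(Y,Z)_t\,dt+Z_t\,dM_t$ with $Y_T=\xi$ has exactly one solution in $\sM^2$.
\end{prop}

\pf Send $P\in\sM^2$ to the solution of \eqref{e:lin} with $F=\Phi(P)$. The difference of two images solves \eqref{e:lin} with terminal value $0$. By Lemma \ref{L:dual} and \eqref{e:K}, the map is therefore a contraction of $(\sM^2,\|\cdot\|_\beta)$ once $Kc_\beta<1$. \eop

\begin{theorem}\label{T:BSDE}
Under Hypothesis \ref{H:BSDE}, equation \eqref{e:BSDE} has a solution $(Y,Z)\in\sM^2$ for every $\xi\in L^2(\tF_T;\R^n)$. If $(\widetilde Y,\widetilde Z)\in\sM^2$ is also a solution, then $Y$ and $\widetilde Y$ are indistinguishable and $\E\int_0^T|Z_t-\widetilde Z_t|^2dL_t=0$.
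\end{theorem}

\pf Put $\Phi(Y,Z)_t:=(h_1+a_th_2)(t,Y_t,Z_t,\bP_{(Y_t,Z_t)})$. As in the proof of Theorem \ref{T:SDE}, $\|\Phi(0)\|<\infty$, and $\Phi$ is mean-square Lipschitz by \eqref{e:W}. Apply Proposition \ref{P:bwd}. \eop

\section{The control problem}\label{S:5}

Let $U\subset\R^m$ be non-empty and convex. The set $\sU$ of admissible controls consists of the $\bF$-progressive $U$-valued processes $u$ with $\|u\|<\infty$.

We work on $(\Omega\times\Omega,\bP\times\bP)$, whose expectation is denoted by $\bE$. A variable on $\Omega$ is viewed as a function of the first coordinate, and $\E'$ integrates out the second. A prime exchanges the coordinates: $\zeta'(\omega,\omega'):=\zeta(\omega',\omega)$. Thus $X'$ is an independent copy of a process $X$ on $\Omega$. Since the exchange preserves $\bP\times\bP$,
\begin{equation}\label{e:swap}
\E\big[\E'[\zeta_1+\zeta_2']\cdot\eta\big]=\bE\big[\zeta_1\cdot\eta+\zeta_2\cdot\eta'\big]
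\qquad\text{for }\zeta_1,\zeta_2\in L^2(\Omega\times\Omega),\ \eta\in L^2(\Omega).
\end{equation}
With $\Theta^u_t:=(X^u_t,(X^u_t)',u_t)$, the state $X^u$ and the cost $J(u)$ of $u\in\sU$ are given by
\begin{align}
dX^u_t&=\E'[b(t,\Theta^u_t)]\,dt+\E'[\delta(t,\Theta^u_t)]\,dL_t+\E'[\sigma(t,\Theta^u_t)]\,dM_t,\qquad X^u_0=x_0,\label{e:state}\\
J(u)&:=\bE\Big[\int_0^Tf(t,\Theta^u_t)\,dt+\int_0^Tg(t,\Theta^u_t)\,dL_t+h\big(X^u_T,(X^u_T)'\big)\Big].\label{e:cost}
\end{align}
A control $\bar u$ is \emph{optimal} if it minimizes $J$ over $\sU$. It is \emph{locally optimal} if, for each $u\in\sU$, we have $J(\bar u+\eps(u-\bar u))\ge J(\bar u)$ for all small $\eps>0$. Every local minimizer for the norm $\|\cdot\|$ has this property.

\begin{hypothesis}\label{H:ctrl}\rm
The coefficients $b,\delta,\sigma,f,g$ are deterministic Borel functions of $t\in[0,T]$ and $\theta=(x,y,u)\in\R^n\times\R^n\times U$, and $h$ is a deterministic function of $(x,y)$.
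\begin{enumerate}
\item[(i)] All six functions are continuously differentiable in $\theta$, and their gradients are Lipschitz in $\theta$, uniformly in $t$. The gradients of $b$, $\delta$ and $\sigma$ are bounded.
\item[(ii)] For some $\theta_0$, the functions $\nabla f(\cdot,\theta_0)$ and $\nabla g(\cdot,\theta_0)$ are bounded and
\[
\int_0^T\big(|b|^2+|f|\big)(t,\theta_0)\,dt+\E\int_0^T\big(|\delta|^2+|\sigma|^2+|g|\big)(t,\theta_0)\,dL_t<\infty .
\]
\end{enumerate}
\end{hypothesis}

This is \cite[Hypothesis 6.1]{ZC}, except that the gradients of the costs need not be bounded. We have also written out two things that are tacit there. One is that $g$, whose gradient enters the adjoint equation, is as regular as $f$. The other is the integrability in (ii), which makes the state and the cost well defined.

\begin{lemma}\label{L:state}
Under Hypothesis \ref{H:ctrl}, equation \eqref{e:state} has a unique solution $X^u\in\sM$ for each $u\in\sU$, the cost $J(u)$ is finite, and
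\[
\E\sup_{t\le T}|X^u_t-X^{\bar u}_t|^2\le C\|u-\bar u\|^2\qquad\text{for }u,\bar u\in\sU .
\]
\end{lemma}

\pf Put $G(X,u)_t:=\E'[(b+a_t\delta,\sigma)(t,X_t,X_t',u_t)]$. By the hypothesis, Fubini's theorem and Jensen's inequality, this is an $\bF$-progressive pair, and $G$ is mean-square Lipschitz in $(X,u)$. Proposition \ref{P:fwd} gives $X^u$. The cost is finite since $f$, $g$ and $h$ grow at most quadratically. Next,
\begin{equation}\label{e:w}
X^u-X^{\bar u}=Iw,\qquad\text{where }w:=G(X^u,u)-G(X^{\bar u},\bar u).
\end{equation}
By \eqref{e:K} and \eqref{e:I}, $\|w\|_{-\beta}\le Kc_\beta\|w\|_{-\beta}+K\|u-\bar u\|$. Fixing $\beta$ with $Kc_\beta<1$, we get $\|w\|\le C\|u-\bar u\|$. Now apply \eqref{e:sup}. \eop

\section{Stochastic maximum principle}\label{S:6}

Assume Hypothesis \ref{H:ctrl}. Fix any $\bar u\in\sU$, and write $\bar X:=X^{\bar u}$ and $\bar\Theta:=\Theta^{\bar u}$. The Hamiltonians of \cite{ZC} are
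\[
H(t,\theta,p):=f(t,\theta)-b(t,\theta)\cdot p,\qquad
\sH(t,\theta,p,q):=g(t,\theta)-\delta(t,\theta)\cdot p-\sigma(t,\theta)\cdot q .
\]
They enter only through the random function
\[
H^*_t(\theta,p,q):=H(t,\theta,p)+a_t\,\sH(t,\theta,p,q).
\]
The adjoint equation associated with $\bar u$ is
\begin{equation}\label{e:adj}
\left\{\begin{aligned}
dp_t&=\E'\Big[\nabla_xH^*_t(\bar\Theta_t,p_t,q_t)+\big(\nabla_yH^*_t(\bar\Theta_t,p_t,q_t)\big)'\Big]dt+q_t\,dM_t,\\
p_T&=-\E'\Big[\nabla_xh(\bar X_T,\bar X_T')+\big(\nabla_yh(\bar X_T,\bar X_T')\big)'\Big].
\end{aligned}\right.
\end{equation}
The outer prime turns $\bar\Theta_t,p_t,q_t,a_t$ into $(\bar X_t',\bar X_t,\bar u_t'),p_t',q_t',a_t'$, so this is the adjoint equation of \cite[Section 6]{ZC}. Its terminal value is square integrable. The expression under $\E'$ in the first line is affine in $(p_t,q_t,p_t',q_t')$, with bounded coefficients and a square integrable constant term. Hence the driver is a mean-square Lipschitz map from $\sM^2$ to $\tM$, and Proposition \ref{P:bwd} gives a unique solution $(p,q)\in\sM^2$.

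From now on $(p,q)$ is this solution and $F_t$ is the coefficient of $dt$ in \eqref{e:adj}. We abbreviate
\[
H^*(t,u):=H^*_t(\Theta^u_t,p_t,q_t),\qquad \nabla H^*(t,\bar u):=\nabla_\theta H^*_t(\bar\Theta_t,p_t,q_t),
\]
and similarly for partial gradients.

\begin{lemma}[Increment formula]\label{L:incr}
For $u\in\sU$, put $\Delta:=X^u-\bar X$ and
\[
\rho:=h\big(X^u_T,(X^u_T)'\big)-h(\bar X_T,\bar X_T')-\nabla h(\bar X_T,\bar X_T')\cdot(\Delta_T,\Delta_T').
\]
Then
\begin{equation}\label{e:incr}
J(u)-J(\bar u)=\bE\rho+\bE\int_0^T\big(H^*(t,u)-H^*(t,\bar u)-F_t\cdot\Delta_t\big)\,dt .
\end{equation}
\end{lemma}

\pf Let $w$ be as in \eqref{e:w}. Since $f+a_tg=H^*_t+(b+a_t\delta)\cdot p+a_t\,\sigma\cdot q$,
\[
J(u)-J(\bar u)=\bE\big[h\big(X^u_T,(X^u_T)'\big)-h(\bar X_T,\bar X_T')\big]+\bE\int_0^T\big(H^*(t,u)-H^*(t,\bar u)\big)dt+\langle(p,q),w\rangle .
\]
As $Iw=\Delta$, identity \eqref{e:dual} shows that the last term equals $\E[p_T\cdot\Delta_T]-\langle F,\Delta\rangle$. By \eqref{e:swap}, $\E[p_T\cdot\Delta_T]=-\bE[\nabla h(\bar X_T,\bar X_T')\cdot(\Delta_T,\Delta_T')]$. \eop

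By \eqref{e:norm}, both $p$ and $q$ lie in $L^2(dt\times d\bP)$. Let $\bar p$ and $\bar q$ be their orthogonal projections onto the $\bF$-progressive processes. These are progressive versions of $\E[p_t\,|\,\sF_t]$ and $\E[q_t\,|\,\sF_t]$.

\begin{theorem}\label{T:nec}
Assume Hypothesis \ref{H:ctrl} and let $\bar u$ be locally optimal. Then for every $u\in\sU$,
\begin{equation}\label{e:SMP}
\E\int_0^T\E'\Big[\nabla_uH(t,\bar\Theta_t,p_t)+\kappa^{-1}\one_{\{R_t=0\}}\nabla_u\sH(t,\bar\Theta_t,p_t,q_t)\Big]\cdot(u_t-\bar u_t)\,dt\ge0 .
\end{equation}
Moreover, the process
\[
\Gamma_t:=\E'\big[\nabla_uH(t,\bar\Theta_t,\bar p_t)\big]+\kappa^{-1}\one_{\{R_t=0\}}\E'\big[\nabla_u\sH(t,\bar\Theta_t,\bar p_t,\bar q_t)\big]
\]
vanishes $dt\times d\bP$-a.e.\ on the set $\{\bar u_t\in\operatorname{int}U\}$. In particular, $\Gamma=0$ a.e.\ if $\bar u$ is an interior point of $\sU$ for the $L^2$ or the $L^\infty$ distance.
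\end{theorem}

\pf Let $v:=u-\bar u$, and apply Lemma \ref{L:incr} to $u^\eps:=\bar u+\eps v\in\sU$, where $0<\eps<1$. Put $D^\eps:=\Theta^{u^\eps}-\bar\Theta=(\Delta,\Delta',\eps v)$. With norms taken on $\Omega\times\Omega$, Lemma \ref{L:state} gives $\|D^\eps\|\le C\eps$. It also gives $\bE|\rho|\le C\eps^2$, because $\nabla h$ is Lipschitz. By \eqref{e:swap},
\[
\E[F_t\cdot\Delta_t]=\bE\big[\nabla H^*(t,\bar u)\cdot D^\eps_t-\eps\nabla_uH^*(t,\bar u)\cdot v_t\big].
\]
So \eqref{e:incr} becomes
\begin{equation}\label{e:exp}
J(u^\eps)-J(\bar u)=\eps\,\bE\int_0^T\nabla_uH^*(t,\bar u)\cdot v_t\,dt+\bE\int_0^Tr^\eps_t\,dt+O(\eps^2),
\end{equation}
where $r^\eps_t:=H^*(t,u^\eps)-H^*(t,\bar u)-\nabla H^*(t,\bar u)\cdot D^\eps_t$ is a Taylor remainder. The gradients of $f$ and $g$ are Lipschitz, and those of $b$, $\delta$ and $\sigma$ are both Lipschitz and bounded. Hence
\[
|r^\eps_t|\le C|D^\eps_t|\,\Big(|D^\eps_t|+(|p_t|+|q_t|)\,(1\wedge|D^\eps_t|)\Big).
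\]
By the Cauchy--Schwarz inequality,
\[
\bE\int_0^T|r^\eps_t|\,dt\le C\eps\,\Big(\eps+\big\|(|p|+|q|)\,(1\wedge|D^\eps|)\big\|\Big).
\]
The last norm tends to $0$ by dominated convergence, since $D^\eps\to0$ in measure and $|p|+|q|$ is square integrable. Dividing \eqref{e:exp} by $\eps$ and letting $\eps\downarrow0$ proves \eqref{e:SMP}.

The factor $\E'[\cdots]$ in \eqref{e:SMP} is affine in $(p_t,q_t)$, and its linear part has bounded $\bF$-progressive coefficients. As $u-\bar u$ is $\bF$-progressive, we may replace $(p,q)$ by $(\bar p,\bar q)$. Thus $\langle\Gamma,u-\bar u\rangle\ge0$ for all $u\in\sU$. Take
\[
u_t:=\bar u_t-\ell_t\,\frac{\Gamma_t}{1+|\Gamma_t|},\qquad\text{where }\ell_t:=1\wedge\operatorname{dist}(\bar u_t,\R^m\setminus U),
\]
with $\ell_t=1$ if $U=\R^m$. This control is admissible, so $\E\int_0^T\ell_t|\Gamma_t|^2/(1+|\Gamma_t|)\,dt\le0$. Hence $\Gamma=0$ a.e.\ on $\{\ell_t>0\}=\{\bar u_t\in\operatorname{int}U\}$. Finally, if $\bar u$ is an interior point of $\sU$, then $\bar u\pm\eps e_i\in\sU$ for some $\eps>0$ and all coordinate vectors $e_i$. By convexity, $\bar u_t\in\operatorname{int}U$ a.e. \eop

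\begin{remark}\rm
The convergence of difference quotients, which we have bypassed, needs some care. Lemma 6.3 of \cite{ZC} states that $\eps^{-1}(X^{u^\eps}-\bar X)$ approaches the solution of the variational equation with mean square error $O(\eps^2)$. This rate can fail for $v\notin L^4$. Take $n=d=m=1$, $U=\R$, $L_t=t$, $b=\delta=0$, $\sigma=\cos u$, $\bar u=0$ and $v_t=t^{-1/3}$. The error at time $T$, divided by $\eps^2$, is $\int_0^T\eps^{-4}(1-\cos\eps v_t)^2dt$, which tends to $\infty$ by Fatou's lemma. The argument in \cite{ZC} needs only convergence, not the rate. The proof above needs neither.
\end{remark}

\section{Sufficient conditions for optimality}\label{S:7}

We keep the notation of Section \ref{S:6}.

\begin{theorem}\label{T:suf}
Assume Hypothesis \ref{H:ctrl} and let $\bar u\in\sU$. Suppose that
\begin{enumerate}
\item[\rm(i)] $h$ is convex on $\R^n\times\R^n$;
\item[\rm(ii)] for every $u\in\sU$,
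\[
\E\int_0^T\E'\big[H^*(t,u)-H^*(t,\bar u)\big]dt\ge\E\int_0^T(X^u_t-\bar X_t)\cdot\E'\Big[\nabla_xH^*(t,\bar u)+\big(\nabla_yH^*(t,\bar u)\big)'\Big]dt .
\]
\end{enumerate}
Then $\bar u$ is optimal.
\end{theorem}

\pf On the right side of \eqref{e:incr}, the first term is non-negative by (i), and the second is non-negative by (ii). \eop

\section{Example}\label{S:8}

Let $n=d=m=1$, $U=\R$ and $\lambda\in\R$. The linear quadratic problem of \cite[Section 8]{ZC} is
\begin{equation}\label{e:LQ}
dX_t=(X_t+\lambda\E X_t+u_t)\,dt+dM_t,\quad X_0=x_0,\qquad J(u)=\frac12\,\E\Big[\int_0^Tu_t^2\,dt+X_T^2\Big].
\end{equation}
It satisfies Hypothesis \ref{H:ctrl}, which allows quadratic costs. In \cite{ZC} it is solved for $T$ below the explosion time of a Riccati equation, and it is remarked without proof that this time is infinite. For $c\in\R$, the function
\[
\phi_c(t):=-\frac{e^{2c(T-t)}}{1+\int_0^{T-t}e^{2cs}\,ds}
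\]
satisfies $\dot\phi_c+2c\phi_c+\phi_c^2=0$ on $[0,T]$ and $\phi_c(T)=-1$.

\begin{prop}
For all $T>0$ and $\lambda\in\R$, problem \eqref{e:LQ} has exactly one optimal control. It is given by the feedback $\bar u_t=\phi_1(t)(\bar X_t-\E\bar X_t)+\phi_{1+\lambda}(t)\,\E\bar X_t$.
\end{prop}

\pf The closed-loop equation has a solution $\bar X$ by Theorem \ref{T:SDE}. Put $c:=1+\lambda$, $k_t:=\E\bar X_t$ and $N:=\bar X-k$. Then $dk=(c+\phi_c)k\,dt$ and $dN=(1+\phi_1)N\,dt+dM$. The equations for $\phi_c$ and $\phi_1$ give
\[
d(\phi_ck)=-c\,\phi_ck\,dt,\qquad d(\phi_1N)=-\phi_1N\,dt+\phi_1\,dM .
\]
So $p:=\bar u$ and $q_t:=\phi_1(t)\one_{\{R_t=0\}}$ satisfy $dp_t=-(p_t+\lambda\E p_t)\,dt+q_t\,dM_t$ and $p_T=-\bar X_T$. This is \eqref{e:adj}, since here $H^*_t=\frac12u^2-(x+\lambda y+u)p-a_tq$. Formula \eqref{e:incr} now reads
\[
J(u)-J(\bar u)=\tfrac12\,\E\big[(X^u_T-\bar X_T)^2\big]+\tfrac12\|u-\bar u\|^2 ,
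\]
which is positive unless $u=\bar u$. \eop

\end{document}
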